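\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Decentralized Markov Chain Gradient Descent:\\ A Proof by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized Markov chain gradient descent (DMGD) minimizes a smooth nonconvex function over a network whose nodes draw their samples from Markov chains. Sun and Li proved its nonergodic convergence and an ergodic rate. This paper gives a short, self-contained proof of their theorem. The sampling bias is written as a sum of past increments, and each increment is conditioned on the time at which it became known. The bias then has the same form as the consensus error, and one application of the Cauchy--Schwarz inequality sums both. No delay is chosen and no Poisson equation is solved. The proof gives explicit constants, allows all Robbins--Monro stepsizes, and carries over to the zeroth-order and continuous-state variants.
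\end{abstract}

\section{Introduction}
Consider $m$ agents on a connected network who wish to solve
\begin{equation}\label{model}
\min_{x\in\RR^n}\ f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x):=\sum_{s=1}^M\pi^*_s f_i^s(x).
\end{equation}
Agent $i$ holds the functions $f_i^1,\dots,f_i^M$. It cannot sample from the distribution $\pi^*$, but it can run a Markov chain that converges to $\pi^*$. In DMGD, introduced by Sun and Li \cite{SL}, every agent averages its variable with those of its neighbors and takes a gradient step on the function indexed by the current state of its chain. The main theorem of \cite{SL} says that the expected gradient norm at the network average tends to zero, and it gives a rate for the best iterate.

The obstacle in any proof is that the current sample is correlated with the current iterate. There are two usual remedies, and both take some work.

\noindent\textbf{Choosing a delay.} One replaces the iterate at time $k$ by the iterate at time $k-\mathcal T_k$. The delay $\mathcal T_k$ must be tuned to the mixing rate, the initial iterations must be set aside, and the replacement errors must be summed over overlapping windows of growing length.

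\noindent\textbf{Solving a Poisson equation.} One constructs an auxiliary function that turns the noise into a martingale difference plus remainders. Its size and regularity must be controlled. Summation by parts then produces boundary terms and terms containing $\gamma_k-\gamma_{k+1}$, where $\gamma_k$ is the stepsize.

The aim of this paper is a proof of the full theorem that needs neither construction.

\subsection{Prior Art}
Three bodies of work bear on the argument.

\noindent\textbf{Decentralized optimization.} The distance of the local variables from their average is classically bounded by unrolling the linear recursion \cite{NO,YLY}. The result is a convolution of the stepsizes with a geometric sequence. We use this bound, and we sum it by exchanging the order of summation, as Wai \cite{Wai} does.

\noindent\textbf{Markov chain gradient descent.} Delayed conditioning is used in \cite{Duchi,SSY,Even} and is the method of \cite{SL}; see \cite{CM} for a recent survey and \cite{SCA} for a high-probability version. The Poisson equation method \cite{BMP} and the related perturbed test functions \cite{KY} come from stochastic approximation. Karimi et al.\ \cite{KMMW} used the former to obtain nonconvex finite-time bounds. Apart from \cite{SL}, the closest work is that of Wai \cite{Wai}, who extends this analysis to networks. His bound already avoids the logarithms caused by the delay. It requires small stepsizes with $0\le\gamma_k-\gamma_{k+1}\le\hat a\gamma_k^2$ and concerns a randomly chosen iterate. The results of \cite{Even,KMMW,Wai} permit unbounded gradients, which \cite{SL} and the present paper do not. DMGD is studied further in \cite{SLW,WWLLS}.

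\noindent\textbf{Nonergodic convergence.} The passage from $\sum_k\gamma_k\|\nabla f(x^k)\|^2<\infty$ to $\nabla f(x^k)\to0$ is classical \cite{BT}. We make it by showing that a power of the gradient norm has summable increments. This device is folklore; compare \cite[Corollary 4.12]{BCN}. A recent preprint \cite{Last} concerns the last iterate of nonconvex SGD with dependent data. We have not examined its proofs, and our comparisons do not extend to it.

\subsection{Our contributions}
The contribution is the proof. Its only lemma, Lemma \ref{lem}, follows from a telescoping identity and the Markov property, and it bounds the sampling bias by a convolution of the stepsizes with the mixing coefficients. The rest is the usual analysis of decentralized gradient descent. None of the lemmas of \cite{SL} is invoked.

The argument also gives somewhat more than \cite[Theorem 1]{SL}. The stepsizes need not be small or monotone, the gradients also converge almost surely, and the product of the chain and network factors in the rate improves to the square root of their sum.

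\medskip
\noindent\textbf{Notation}: $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\|\cdot\|_\infty$ the supremum norm of a function. A matrix $\bx\in\RR^{m\times n}$ has rows $\bx(i)$ and row average $\bar x$. For a function $\psi$ on the states, $\pi^*(\psi):=\sum_s\pi^*_s\psi(s)$. Empty sums are $0$, and $0^0=1$.

\section{Decentralized Markov Chain Gradient Descent}
\subsection{Preliminaries}
\textbf{Mixing matrix}: As in \cite{SL}, the network is described by a symmetric matrix $W\in\RR^{m\times m}$ with $W\mathbf 1=\mathbf 1$ and eigenvalues $1=\lambda_1(W)>\lambda_2(W)\ge\dots\ge\lambda_m(W)>-1$. Put $P:=\mathbf 1\mathbf 1^\top/m$ and
\[
\rho:=\|W-P\|_2=\max\{|\lambda_2(W)|,|\lambda_m(W)|\}<1 .
\]
Then $PW=WP=P$, and the spectral theorem gives $\|W^\ell-P\|_2\le\rho^\ell$ for all $\ell\ge0$.

\textbf{Markov chain}: Let $H$ be an irreducible, aperiodic transition matrix on $\{1,\dots,M\}$ with stationary distribution $\pi^*$. It need not be reversible. Define
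\begin{equation}\label{mix}
d_\ell:=\max_r\sum_{s=1}^M\big|(H^\ell)_{r,s}-\pi^*_s\big|\le2,\qquad \tau:=\sum_{\ell\ge0}d_\ell .
\end{equation}
The proof uses $H$ only through these numbers.

To express $\tau$ in the terms of \cite{SL}, let $\Pi^*$ be the matrix whose rows all equal $\pi^*$, and let $\sigma$ be the spectral radius of $H-\Pi^*$. This is the second largest modulus of an eigenvalue of $H$, so $\sigma<1$ by the Perron--Frobenius theorem. Put $\lambda=\lambda(H):=(1+\sigma)/2\in[\frac12,1)$. Since $H^\ell-\Pi^*=(H-\Pi^*)^\ell$ for $\ell\ge1$ and $\sigma<\lambda$, the spectral radius formula gives a constant $C_H\ge1$ with $d_\ell\le C_H\lambda^\ell$ for all $\ell\ge0$. Bounding the initial terms by $2$ and the others by a geometric series, we get
\begin{equation}\label{tau}
\tau\le2\Big\lceil\frac{\ln C_H}{\ln(1/\lambda)}\Big\rceil+\frac1{1-\lambda}\le\frac{4+2\ln C_H}{\ln(1/\lambda(H))},
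\end{equation}
where the last step uses $\ln(1/\lambda)\le2(1-\lambda)\le1$.

\subsection{The DMGD Algorithm}
Let $(j_{i,k})_{k\ge0}$ be the chain at node $i$, with any initial distribution. All nodes start from the same point, $\bx^0(i)=x^0$, and iterate
\begin{equation}\label{dmgd}
\bx^{k+1}=W\bx^k-\gamma_k\bu^k,\qquad \bu^k(i):=\nabla f_i^{j_{i,k}}(\bx^k(i)),
\end{equation}
with deterministic stepsizes $\gamma_k>0$. Let $\chi^k$ be the $\sigma$-algebra generated by the samples of all nodes at times $0,\dots,k$. Thus $\bx^0,\dots,\bx^{k+1}$ are $\chi^k$-measurable.

\subsection{Key Challenge and Idea of the Proof}
A descent argument has to compare $\phi_k(j_{i,k})$ with $\pi^*(\phi_k)$, where $\phi_k(s)=\langle\nabla f(\bar x^k),\nabla f_i^s(\bar x^k)\rangle$. Mixing does not apply directly, because the function $\phi_k$ is not known until time $k-1$. Most of it, however, is known much earlier. The increment $\phi_{t+1}-\phi_t$ has size $\mathcal O(\gamma_t)$ and is known at time $t$, after which the chain has $k-t$ steps to mix. It therefore contributes only $\mathcal O(\gamma_td_{k-t})$ to the bias. Each increment comes with its own delay, so there is none to choose.

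If these contributions are weighted by $\gamma_k$ and grouped by $t$, the matrices $\sum_{k>t}\gamma_k(H^{k-t}-\Pi^*)$ appear. They are weighted versions of the series that solves the Poisson equation, so the underlying cancellation is the one in \cite{BMP,KY}. Estimating the increments directly removes the auxiliary function, the martingale and the summation by parts.

\section{Convergence analysis of DMGD}
The hypotheses are those of \cite{SL}.

\begin{assumption}\label{a1}
Every $f_i$ is bounded below.
\end{assumption}
\begin{assumption}\label{a2}
$\|\nabla f_i^s(x)\|\le B$ for all $i$, $s$ and $x$.
\end{assumption}
\begin{assumption}\label{a3}
Every $\nabla f_i^s$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a4}
Every node moves according to the irreducible, aperiodic matrix $H$, that is, $\Prob(j_{i,k+1}=s\mid\chi^k)=H_{j_{i,k},s}$.
\end{assumption}

Assumption \ref{a4} states the Markov property relative to the history of the algorithm, which is how it is used in \cite{SL}. It holds for independent chains, but does not require independence. The finite-sum objective of \cite{SL} is \eqref{model} with $\pi^*$ uniform, and this is the stationary distribution used in the proof there.

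\begin{theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold, and let
\begin{equation}\label{steps}
\sum_{k\ge0}\gamma_k=\infty,\qquad \Gamma:=\sum_{k\ge0}\gamma_k^2<\infty .
\end{equation}
Then the iterates \eqref{dmgd} satisfy
\begin{equation}\label{energy}
\sum_{k\ge0}\gamma_k\EE\|\nabla f(\bar x^k)\|^2\le S:=f(x^0)-\inf f+B^2\tau\sqrt\Gamma+LB^2\Gamma\Big(\frac12+2\tau+\frac1{1-\rho}\Big).
\end{equation}
Moreover, $\nabla f(\bar x^k)\to0$ almost surely, and
\begin{equation}\label{nonergodic}
\lim_{k\to\infty}\EE\|\nabla f(\bar x^k)\|=0 .
\end{equation}
If $\gamma_k=(k+1)^{-\theta}$ with $\frac12<\theta<1$, then for every $k\ge1$,
\begin{equation}\label{rate}
\min_{1\le t\le k}\EE\|\nabla f(\bar x^t)\|\le\frac{\sqrt{2S}}{k^{(1-\theta)/2}} .
\end{equation}
\end{theorem}

By \eqref{tau}, $S=\mathcal O\big(\frac1{\ln(1/\lambda(H))}+\frac1{1-\rho}\big)$. Both fractions are at least $1$, so \eqref{rate} implies
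\begin{equation}\label{slrate}
\min_{1\le t\le k}\EE\|\nabla f(\bar x^t)\|=\mathcal O\left(\frac{\frac1{\ln(1/\lambda(H))}\cdot\frac1{1-\rho}}{k^{(1-\theta)/2}}\right).
\end{equation}
Statements \eqref{nonergodic} and \eqref{slrate} are the two conclusions of \cite[Theorem 1]{SL}. The implied constant depends only on $f(x^0)-\inf f$, $B$, $L$, $\theta$ and the mixing prefactor $C_H$. Such a prefactor is also absorbed in the constant of \cite{SL}.

The network factor is written $1/(1-\lambda_2(W))$ in \cite{SL}, where $\lambda_2(W)$ serves in the proof as the decay rate of $W^\ell-P$, that is, as $\rho$. As an asymptotic statement for fixed $W$, the rate also holds with the signed eigenvalue, since Step 3 below shows that the left side of \eqref{rate} is $o(k^{-(1-\theta)/2})$.\footnote{A bound uniform in both $k$ and $W$ cannot use the signed eigenvalue. Take $m=2$, $M=n=1$, $x^0=0$, $f_1=-\frac{\pi}{2}\sin x$ and $f_2=-\frac{3\pi}{2}\sin x$. Let $W$ have diagonal entries $\varepsilon$ and off-diagonal entries $1-\varepsilon$. For $\varepsilon=0$ the nodes move to $\pi/2$ and $3\pi/2$ and then swap forever, so $|f'(\bar x^t)|=\pi$ for all $t\ge1$. By continuity, for each fixed $k$ the left side of \eqref{rate} tends to $\pi$ as $\varepsilon\downarrow0$, while $1/(1-\lambda_2(W))\to1/2$.}

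\section{Zeroth-order DMGD}
When only function values are available, Sun and Li replace $\bu^k(i)$ in \eqref{dmgd} by
\[
\bv^k(i):=\frac n{\delta_k}\Big(f_i^{j_{i,k}}\big(\bx^k(i)+\delta_kh^{i,k}\big)-f_i^{j_{i,k}}\big(\bx^k(i)\big)\Big)h^{i,k}.
\]
Here $\delta_k>0$ is deterministic, and the $h^{i,k}$ are uniform on the unit sphere of $\RR^n$, independent of one another and of the chains.

\begin{theorem}\label{zero}
Let Assumptions \ref{a1}--\ref{a4} and \eqref{steps} hold, and let $D:=\sum_k\gamma_k\delta_k<\infty$. Then the conclusions of Theorem \ref{main} hold for zeroth-order DMGD, with $S$ replaced by
\[
S':=f(x^0)-\inf f+B^2\tau\sqrt\Gamma+nLB^2\Gamma\Big(\frac n2+2\tau+\frac1{1-\rho}\Big)+\frac{nLBD}2 .
\]
\end{theorem}

Since $\sqrt{S'}=\mathcal O(n+\tau+\frac1{1-\rho})$, this recovers \cite[Theorem 2]{SL} with $n$ in place of $n^{3/2}$.

\section{Analysis on continuous state space}
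Now let the chain at node $i$ live on a measurable space and be Markov relative to $(\chi^k)$, with kernel $H_i$ and stationary distribution $\Pi_i$. Let $f_i^s(x)$ be jointly measurable in $(s,x)$ and $\Pi_i$-integrable in $s$. Put $f_i:=\int f_i^s\,d\Pi_i(s)$ and
\[
d_\ell:=\max_i\ \sup_r\ \sup_{\|\psi\|_\infty\le1}\big|(H_i^\ell\psi)(r)-\Pi_i(\psi)\big| ,
\]
where $\psi$ ranges over measurable functions.

\begin{proposition}\label{cont}
If Assumptions \ref{a1}--\ref{a3} and \eqref{steps} hold and $\tau:=\sum_{\ell\ge0}d_\ell<\infty$, then the conclusions of Theorem \ref{main} hold in this setting.
\end{proposition}

The geometric bound $d_\ell\le C\lambda^\ell$, on which the proof of \cite[Proposition 1]{SL} relies, is a special case. Reversibility is not needed.

\section{Proofs}
\subsection{Technical lemma}
\begin{lemma}\label{lem}
Let Assumption \ref{a4} hold, and let $\phi_0,\phi_1,\dots$ be random real functions on the states. Suppose that $\phi_0$ is deterministic, that $\phi_{t+1}$ is $\chi^t$-measurable, and that $\|\phi_{t+1}-\phi_t\|_\infty\le c\gamma_t$ for a constant $c$ and all $t\ge0$. Then for every node $i$ and every $k\ge0$,
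\[
\big|\EE[\phi_k(j_{i,k})-\pi^*(\phi_k)]\big|\le\|\phi_0\|_\infty d_k+c\sum_{\ell=1}^kd_\ell\gamma_{k-\ell}.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem}}
If $0\le t\le k$ and $\psi$ is a bounded, $\chi^t$-measurable random function, the Markov property gives
\begin{equation}\label{markov}
\big|\EE[\psi(j_{i,k})-\pi^*(\psi)\mid\chi^t]\big|=\Big|\sum_s\big((H^{k-t})_{j_{i,t},s}-\pi^*_s\big)\psi(s)\Big|\le d_{k-t}\|\psi\|_\infty .
\end{equation}
Apply this to each term of
\[
\phi_k=\phi_0+\sum_{t=0}^{k-1}(\phi_{t+1}-\phi_t),
\]
conditioning $\phi_0$ on $\chi^0$ and $\phi_{t+1}-\phi_t$ on $\chi^t$. Take expectations, add, and put $\ell=k-t$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{main}}
Write $g^k:=\nabla f(\bar x^k)$ and $c:=2LB^2$. As an average of the $\nabla f_i^s$, the map $\nabla f$ is bounded by $B$ and $L$-Lipschitz. Averaging the rows of \eqref{dmgd} gives
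\begin{equation}\label{average}
\bar x^{k+1}=\bar x^k-\gamma_k\bar u^k,\qquad\|\bar x^{k+1}-\bar x^k\|\le B\gamma_k .
\end{equation}

\textbf{Step 1: the two errors.} Unrolling \eqref{dmgd} from the common starting point gives
\[
(I-P)\bx^k=-\sum_{\ell=1}^k\gamma_{k-\ell}(W^{\ell-1}-P)\bu^{k-\ell}.
\]
Since $\|\bu^t\|\le\sqrt mB$ for all $t$,
\begin{equation}\label{consensus}
\frac1m\sum_{i=1}^m\|\bx^k(i)-\bar x^k\|\le\frac{\|(I-P)\bx^k\|}{\sqrt m}\le B\sum_{\ell=1}^k\rho^{\ell-1}\gamma_{k-\ell}.
\end{equation}
Now let $\phi_{i,k}(s):=\langle g^k,\nabla f_i^s(\bar x^k)\rangle$. Both factors have norm at most $B$, and by \eqref{average} both change by at most $LB\gamma_k$ from time $k$ to time $k+1$. So Lemma \ref{lem} applies to $(\phi_{i,k})_{k\ge0}$, with $\|\phi_{i,0}\|_\infty\le B^2$ and the constant $c$ above. By \eqref{model} and Assumption \ref{a3},
\[
\frac1m\sum_{i=1}^m\pi^*(\phi_{i,k})=\|g^k\|^2,\qquad
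\frac1m\sum_{i=1}^m\phi_{i,k}(j_{i,k})\le\langle g^k,\bar u^k\rangle+\frac{LB}m\sum_{i=1}^m\|\bx^k(i)-\bar x^k\|.
\]
Lemma \ref{lem} and \eqref{consensus} therefore yield
\begin{equation}\label{bias}
\EE\|g^k\|^2\le\EE\langle g^k,\bar u^k\rangle+B^2d_k+LB^2\sum_{\ell=1}^k\big(2d_\ell+\rho^{\ell-1}\big)\gamma_{k-\ell}.
\end{equation}

\textbf{Step 2: summation.} The descent inequality $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ and \eqref{average} give
\begin{equation}\label{descent}
\gamma_k\langle g^k,\bar u^k\rangle\le f(\bar x^k)-f(\bar x^{k+1})+\tfrac12LB^2\gamma_k^2 .
\end{equation}
Multiply \eqref{bias} by $\gamma_k$ and sum over $0\le k\le K$. By \eqref{descent}, the first term on the right contributes at most $f(x^0)-\inf f+\frac12LB^2\Gamma$. The second contributes at most $B^2\tau\sqrt\Gamma$, because $\gamma_k\le\sqrt\Gamma$. The third contributes at most $LB^2\Gamma(2\tau+\frac1{1-\rho})$, because for every $\ell$ the Cauchy--Schwarz inequality gives
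\[
\sum_{k\ge\ell}\gamma_k\gamma_{k-\ell}\le\Gamma .
\]
Letting $K\to\infty$ proves \eqref{energy}.

\textbf{Step 3: the limit and the rate.} Put $\beta_k:=\|g^k\|^2$. By \eqref{energy}, $\sum_k\gamma_k\beta_k<\infty$ almost surely. By \eqref{average}, $|\beta_{k+1}-\beta_k|\le c\gamma_k$, and hence
\[
|\beta_{k+1}^2-\beta_k^2|\le2c\gamma_k\beta_k+c^2\gamma_k^2 .
\]
Almost surely the right side is summable, so $\beta_k^2$ converges, and so does $\beta_k$. The limit is $0$, since $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k\beta_k<\infty$. As $\|g^k\|\le B$, bounded convergence gives \eqref{nonergodic}.

Finally, if $\gamma_t=(t+1)^{-\theta}$, then $\gamma_t\ge k^{-\theta}/2$ for $1\le t\le k$. Jensen's inequality gives
\[
\frac{k^{1-\theta}}2\Big(\min_{1\le t\le k}\EE\|g^t\|\Big)^2\le\sum_{t=1}^k\gamma_t\EE\|g^t\|^2\le S,
\]
which is \eqref{rate}. Summing only over $k/2<t\le k$ replaces $k^{1-\theta}/2$ by $k^{1-\theta}/4$ and $S$ by a tail of the convergent series \eqref{energy}. So the minimum is also $o(k^{-(1-\theta)/2})$. \hfill$\blacksquare$

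\subsection{Proof of Theorem \ref{zero}}
Add the directions drawn at times $0,\dots,k$ to $\chi^k$. By independence, Assumption \ref{a4} still holds. Let $\bu^k$ denote the sampled gradients in \eqref{dmgd}, evaluated at the zeroth-order iterates. Assumptions \ref{a2} and \ref{a3} give
\[
\|\bv^k(i)\|\le nB,\qquad\big\|\bv^k(i)-n\langle\bu^k(i),h^{i,k}\rangle h^{i,k}\big\|\le\tfrac12nL\delta_k .
\]
The direction $h^{i,k}$ is independent of $(g^k,\bu^k)$, and $\EE[n\,h^{i,k}(h^{i,k})^\top]=I$. Therefore
\begin{equation}\label{zbias}
\EE\langle g^k,\bar u^k\rangle\le\EE\langle g^k,\bar v^k\rangle+\tfrac12nLB\delta_k .
\end{equation}
The iteration is now driven by $\bv^k$, so the bounds in \eqref{average} and \eqref{consensus}, the constant $c$, and the last term of \eqref{bias} are multiplied by $n$. Inequality \eqref{descent} holds with $\bar v^k$ on the left and last term $\frac12n^2LB^2\gamma_k^2$. Inserting \eqref{zbias} in \eqref{bias} and summing as in Step 2 gives $S'$. Step 3 is unchanged. \hfill$\blacksquare$

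\subsection{Proof of Proposition \ref{cont}}
Dominated convergence gives $\nabla f_i=\int\nabla f_i^s\,d\Pi_i(s)$. Replace $\pi^*$ by $\Pi_i$ at node $i$. The middle expression in \eqref{markov} becomes $|(H_i^{k-t}\psi)(j_{i,t})-\Pi_i(\psi)|$, which is at most $d_{k-t}\|\psi\|_\infty$ by definition. No other line in the proofs of Lemma \ref{lem} and Theorem \ref{main} depends on the state space. \hfill$\blacksquare$

\section{Conclusions}
The sampling bias and the consensus error of DMGD are both bounded by convolutions of the stepsizes with summable sequences, as \eqref{bias} shows. The convergence theorem of Sun and Li then follows from the descent inequality. The argument uses bounded gradients to control the increments in Lemma \ref{lem}. It would be useful to know whether an equally short proof exists under the weaker growth conditions of \cite{Wai,Even}.

\end{document}
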